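# On the best order of the pairs in a cyclic decomposition algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Lucidi, Palagi, Risi and Sciandrone proved global convergence of a proximal decomposition algorithm for problems with one linear equality and box constraints, when all pairs of variables are visited in any prefixed cyclic order. We ask which order is best. We consider a sum constraint on $n$ variables, a possibly nonconvex objective with $L$-Lipschitz gradient, an initial gap $\Delta$ and a proximal parameter $\tau>0$. We count the sweeps needed in the worst case to reduce the projected gradient to $\varepsilon$, for large $n$ and small $\varepsilon^2/(L\Delta)$. The minimum over all orders is $\Theta((\tau+nL^2/\tau)\Delta/\varepsilon^2)$. It is attained by listing the pairs $\{i,j\}$ according to $i+j \bmod n$, and within a factor $O(\log^2 n)$ by the lexicographic order. In contrast, for $\tau\le L$ almost every order is slower by a factor of order $n$, the largest possible loss. We also compute the exact linear rate of the two good orders on a support vector problem with identity kernel matrix.

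**Keywords** Decomposition methods · Cyclic working set selection · Proximal point modification · Worst-case complexity · Support vector machine

## 1 Introduction

We study the problem

$$\min\ f(x)\qquad\text{s.t.}\quad e'x=b,\quad l\le x\le u, \tag{1}$$

where $x\in\mathbb R^n$, $n\ge 3$, $e$ is the vector of ones, and the bounds $l<u$ may be infinite. The function $f$ need not be convex. We assume that $\nabla f$ is $L$-Lipschitz on the feasible set $\mathcal F$ and that the starting point satisfies $f(x^0)-\inf_{\mathcal F}f\le\Delta$. The training problem of a Support Vector Machine (SVM) takes this form after changes of sign. Any constraint $a'x=b$ with nonzero coefficients does so after scaling, and all norms then refer to the scaled variables.

A decomposition method for (1) must modify at least two variables at a time. In the Decomposition Algorithm Model (DAM) of Lucidi, Palagi, Risi and Sciandrone [9], the pairs may be read cyclically from a prefixed list, so that selecting them costs nothing. A proximal term with parameter $\tau>0$ then ensures that every limit point is stationary. The theory in [9] applies to any ordering of the list, and the experiments use the lexicographic one.

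This freedom has no counterpart in ordinary coordinate descent, where all cyclic orders coincide up to renaming the variables. Orders of the pairs do not coincide in this way. It is therefore natural to ask whether some have better worst-case behaviour than others, and which is best.

The complexity results we know for (1) concern other rules. Greedy rules are analysed in [1, 13] and independent random pairs in [12]. The closest work concerns the almost cyclic method of Cristofari [4], with rates for convex objectives in [4, 5, 8]. That method chooses in each cycle a reference variable far from its bounds, and assumes that one exists. For Cartesian products, cyclic methods are analysed in [2], and Sun and Ye [14] proved a gap between cyclic and random selection. These analyses do not extend directly to (1), because a variable can reach a bound through other pairs just before a useful pair is visited. We know of no published complexity bound, upper or lower, for the cyclic version of DAM.

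In this paper we determine the best worst-case complexity over all orders, up to an absolute constant and for every $\tau$. We also show that a typical order is far from optimal. The table gives the number of sweeps through the list needed to reduce the projected gradient to $\varepsilon$. It is expressed in units of $L\Delta/\varepsilon^2$, up to absolute constants, for $n$ and $L\Delta/\varepsilon^2$ large.

| Order of the pairs | $\tau=L$ | Best $\tau$ |
|---|---|---|
| By $i+j \bmod n$ (optimal) | $n$ | $\sqrt n$ |
| Lexicographic | between $n$ and $n\log^2n$ | between $\sqrt n$ and $\sqrt n\log n$ |
| Almost every order | $n^2$ | between $n^{2/3}$ and $n$ |

Thus shuffling the list once, before the run, makes the worst case polynomially worse. The upper bounds need no interior variable and do not depend on the widths of the box or the size of the gradient. The lower bounds use nonconvex functions that depend on the order.

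Section 2 collects notation and some properties of orders. Section 3 contains the complexity analysis. In Sect. 4 we compute an exact rate for a convex SVM problem.

## 2 Notation and preliminary results

We write $A\lesssim B$ if $A$ is at most an absolute constant times $B$, and $A\asymp B$ if also $B\lesssim A$. The unit vectors are denoted by $e_i$. With $P_{\mathcal F}$ the Euclidean projection, let

$$d(x)=P_{\mathcal F}\big(x-\nabla f(x)/L\big)-x,\qquad r(x)=L\|d(x)\|.$$

A feasible point is stationary if and only if $r(x)=0$. By the optimality conditions of the projection, there is a scalar $\lambda$ such that

$$d_j(x)=\operatorname{mid}\{\,l_j-x_j,\ (\lambda-\nabla_jf(x))/L,\ u_j-x_j\,\},\qquad j=1,\dots,n, \tag{2}$$

where mid denotes the median. The four propositions of this section are proved in the Appendix.

**Proposition 1** *Let $x\in\mathcal F$, $\mu>0$, and let $J$ be a set of indices with $i\notin J$. Suppose that $u_i-x_i\ge\mu$, that $\sum_{j\in J}(x_j-l_j)\ge\mu$, and that $\nabla_jf(x)-\nabla_if(x)\ge2L\mu$ for all $j\in J$. Then*
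$$r(x)\ge L\mu\big/\sqrt{\min\{|J|,\,n-|J|\}}.$$

An *order* $\Pi$ is a list $W^0,\dots,W^{N-1}$ of the $N=n(n-1)/2$ pairs of indices, each appearing once, extended by $W^{k+N}=W^k$. One pass through the list is a *sweep*. We say that $i$ *meets* $j$ at iteration $k$ if $W^k=\{i,j\}$. Two orders have a special role.

- The *lexicographic order* $\Pi_{\rm lex}$ is $\{1,2\},\dots,\{1,n\},\{2,3\},\dots,\{n-1,n\}$.
- The *modulus order* $\Pi_{\rm mod}$ consists of rounds $t=1,\dots,n$. Round $t$ lists, in any sequence, the pairs with $i+j\equiv t \pmod n$. These pairs are disjoint. This order is known from parallel Jacobi methods for eigenvalues [10].

We call an order *coherent* if, for every index $i$, there are iterations $k_j<2N$, $j\ne i$, with $W^{k_j}=\{i,j\}$ and

$$k<k_j\iff k<k_h\qquad\text{whenever } W^k=\{j,h\}\text{ and } i\notin W^k. \tag{3}$$

Suppose that each variable $x_j$ is recorded when it meets $i$. Condition (3) says that an exchange between $j$ and $h$ affects both records or neither.

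**Proposition 2** *The orders $\Pi_{\rm lex}$ and $\Pi_{\rm mod}$ are coherent.*

The next two results provide the configurations used in the lower bounds. The first is present in every order.

**Proposition 3** *For $n$ sufficiently large and any order, there are indices $\alpha,\beta,i_1,i_2$ and sets $P_1,P_2$ of equal size $m\gtrsim n$, all mutually disjoint, with the following properties.*

(i) *For each $p\in P_1\cup P_2$, the pair $\{\alpha,p\}$ precedes $\{p,\beta\}$ in the list, and neither $\{p,i_1\}$ nor $\{p,i_2\}$ lies between them.*

(ii) *Let $T(X)$ be the set of pairs joining $X$ to $\{\alpha,\beta\}$. Either each of $T(i_1),T(P_1),T(i_2),T(P_2)$ entirely precedes the next in the list, or each entirely follows the next.*

**Proposition 4** *There is $c>0$ such that, for $n$ sufficiently large, all but a fraction $\exp(-cn)$ of the orders have the following property. There are indices $\alpha,\beta_1,\beta_2$ and sets $A_1,A_2$ of equal size $m\gtrsim n$, all mutually disjoint and with $m$ divisible by 16, and the list splits into consecutive portions $I_1,\dots,I_6$, such that:*

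(i) *$\{\alpha,\beta_1\}\in I_1$ and $\{\alpha,\beta_2\}\in I_4$;*

(ii) *each index of $A_1$ meets at least $m/8$ indices of $A_2$ in $I_2$, and each index of $A_2$ meets at least $m/8$ indices of $A_1$ in $I_5$;*

(iii) *all pairs joining $\{\alpha,\beta_1,\beta_2\}$ to $A_1$ lie in $I_3$, and all those joining it to $A_2$ lie in $I_6$.*

## 3 Complexity of the cyclic decomposition algorithm

We consider the following instance of the model of [9].

**Cyclic DAM**

**Data.** A point $x^0\in\mathcal F$, an order $\Pi$, and $\tau>0$.

**For** $k=0,1,\dots$, take as $x^{k+1}$ a stationary point of
$$\min\{f(x)+\tau\|x-x^k\|^2:\ x\in\mathcal F,\ x_h=x_h^k\ \text{ for } h\notin W^k\} \tag{4}$$
such that $f(x^{k+1})+\tau\|x^{k+1}-x^k\|^2\le f(x^k)$.

Every pair counts as an iteration, even if the point does not change. For given $n,L,\Delta,\varepsilon$, let $K(\Pi,\tau)$ be the supremum of the integers $K$ such that some run, on some problem satisfying our assumptions, has $r(x^k)>\varepsilon$ for all $k<KN$.

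**Upper bounds** We estimate $r(x^0)$ by the progress made in the first two sweeps. For $W^k=\{i,j\}$ write $x^{k+1}-x^k=\pm s_k(e_i-e_j)$ with $s_k\ge0$, and set

$$D=f(x^0)-f(x^{2N}),\qquad E=\sum_{k<2N}s_k^2,$$
$$\delta_j=\sum_{k<2N:\ j\in W^k}s_k,\qquad \eta_j=\max_{k\le2N}|\nabla_jf(x^k)-\nabla_jf(x^0)|.$$

Each index occurs fewer than $2n$ times in two sweeps. The descent condition and the Cauchy–Schwarz inequality therefore give

$$2\tau E\le D,\qquad \|\delta\|^2\le4nE. \tag{5}$$

**Lemma 1** *For every order,*
$$r(x^0)^2\lesssim\|\eta\|^2+\tau^2E+n^2L^2E. \tag{6}$$
*For a coherent order,*
$$r(x^0)^2\lesssim\|\eta\|^2+\tau^2E+nL^2E+LD. \tag{7}$$

*Proof* Write $x=x^0$, $d=d(x)$, $g=\nabla f(x)$. Subtracting $\lambda e'x$ from $f$ changes neither the run nor the quantities in the statement, so we may take $\lambda=0$ in (2). Then $g_j\le-Ld_j$ if $d_j>0$, and $g_j>0$ if $d_j<0$.

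Let $\omega=\delta+4\eta/L$. If $|d_j|\le\omega_j$ for all $j$, both claims follow from (5). Otherwise, let $i$ maximize $|d_i|$ among the indices with $|d_i|>\omega_i$. By the symmetry $x\mapsto-x$ we may suppose that $\mu:=d_i>0$. Let $J=\{j:d_j<0\}$. Since $e'd=0$,

$$\|d\|^2\le\|\omega\|^2+\mu\|d\|_1=\|\omega\|^2+2\mu\sum_{j\in J}|d_j|. \tag{8}$$

As $\mu>\omega_i$, for all $k\le 2N$ we have

$$x_i^k<u_i,\qquad \nabla_if(x^k)<-3L\mu/4. \tag{9}$$

For $j\ne i$, choose $k_j<2N$ with $W^{k_j}=\{i,j\}$, in accordance with (3) if the order is coherent. Define

$$z_j=x_j^{k_j+1},\qquad \xi_j=4(\eta_j+4\tau s_{k_j})/L,\qquad B=\{j\ne i:\ g_j>-L\mu/2,\ z_j>l_j\},$$

and put $\xi_i=0$. Note that $L^2\|\xi\|^2\lesssim\|\eta\|^2+\tau^2E$.

For $j\in B$, the direction $e_i-e_j$ is feasible at $x^{k_j+1}$. Stationarity in (4) gives $\nabla_jf-\nabla_if\le4\tau s_{k_j}$ at that point. By (9), the left side exceeds $L\mu/4-\eta_j$. Hence

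$$\mu<\xi_j\qquad\text{for all } j\in B. \tag{10}$$

It follows that $\mu\sum_{j\in J\cap B}|d_j|\le\|\xi\|\|d\|\le\|\xi\|^2+\|d\|^2/4$. Substituting in (8), we obtain

$$\|d\|^2\le2\|\omega\|^2+4\|\xi\|^2+4\mu S,\qquad\text{where } S=\sum_{j\in J\setminus B}|d_j|. \tag{11}$$

For $j\in J\setminus B$ we have $g_j>0$, and so $z_j=l_j$. Thus

$$|d_j|\le x_j-z_j\le\delta_j\qquad\text{for all } j\in J\setminus B. \tag{12}$$

Consequently $4\mu S\le4\sqrt n\,\|d\|\|\delta\|\le\|d\|^2/2+8n\|\delta\|^2$. Together with (5) and (11), this proves (6).

Now suppose that the order is coherent, and introduce the truncated gradient

$$\psi_j=\operatorname{mid}\{0,\ g_j+L\mu/2,\ L\mu/2\}.$$

We have $\psi_i=0$, $\psi_j=L\mu/2$ on $J$, and $|\psi_j-\psi_h|\le|g_j-g_h|$ for all $j,h$. If $j\notin B$ and $\psi_j>0$, then $z_j=l_j\le x_j$. Using (12) on $J\setminus B$ and (10) on $B$, we get

$$\sum_{j\ne i}\psi_j(x_j-z_j)\ \ge\ \frac{L\mu}2S-\frac L2\,\xi'\delta. \tag{13}$$

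Expand $x_j-z_j=\sum_{k\le k_j}(x_j^k-x_j^{k+1})$. By (3), an iteration not involving $i$ contributes to the left side of (13) through both of its indices or through neither. Since also $\psi_i=0$, that side is the sum of $\psi'(x^k-x^{k+1})$ over some set of iterations $k<2N$. For $W^k=\{j,h\}$, the Lipschitz condition and the monotonicity of $f(x^k)$ give

$$\psi'(x^k-x^{k+1})\le|g'(x^k-x^{k+1})|\le f(x^k)-f(x^{k+1})+Ls_k^2+(\eta_j+\eta_h)s_k.$$

The right sides are nonnegative and sum to $D+LE+\eta'\delta$. Hence

$$\mu S\le\xi'\delta+\frac2L\,(D+LE+\eta'\delta).$$

Inserting this in (11), and using (5) and $2v'w\le\|v\|^2+\|w\|^2$, we obtain (7). □

We next bound the variation of the gradient. The first estimate is the classical dyadic argument of Rademacher and Menshov. Similar logarithms arise for cyclic methods on quadratic functions [11].

**Lemma 2** *For every order, $\|\eta\|^2\lesssim nL^2E\log^2n$. For the modulus order, $\|\eta\|^2\lesssim nL^2E$.*

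*Proof* For an interval $I=\{p,\dots,q-1\}\subseteq\{0,\dots,2N-1\}$, let $G^I=\nabla f(x^q)-\nabla f(x^p)$. As in (5),
$$\|G^I\|^2\le4nL^2\sum_{k\in I}s_k^2.$$
Every initial interval is a disjoint union of dyadic intervals, at most one from each of $\ell=\lfloor\log_2 2N\rfloor+1$ levels. So $\eta_j^2\le\ell\sum_I(G_j^I)^2$, where the sum runs over the dyadic intervals contained in $\{0,\dots,2N-1\}$. The intervals of one level are disjoint, whence $\|\eta\|^2\le4\ell^2nL^2E$.

For the modulus order, let $y^t$ be the point reached after $t$ rounds, and let $E_t$ be the contribution of round $t$ to $E$. The pairs of a round are disjoint, so every point of round $t$ is within distance $\sqrt{2E_t}$ of $y^{t-1}$. Therefore

$$\eta_j\le\sum_{t=1}^{2n}|\nabla_jf(y^t)-\nabla_jf(y^{t-1})|+L\sqrt{2E},$$

and $\|\eta\|\le L\sum_t\sqrt{2E_t}+L\sqrt{2nE}\le4L\sqrt{nE}$. □

**Proposition 5** *For all $n\ge3$, all $\tau,\varepsilon>0$ and every order $\Pi$,*
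$$K(\Pi,\tau)\lesssim\Big(\tau+\frac{\kappa L^2}{\tau}\Big)\frac{\Delta}{\varepsilon^2}$$
*with $\kappa=n^2$. One may take $\kappa=n\log^2n$ for every coherent order, in particular for $\Pi_{\rm lex}$, and $\kappa=n$ for $\Pi_{\rm mod}$.*

*Proof* Proposition 2, Lemmas 1 and 2, (5) and the inequality $L\le\tau+L^2/\tau$ give $r(x^0)^2\lesssim(\tau+\kappa L^2/\tau)D$. The same estimate applies at the start of every sweep. The corresponding values of $D$ sum to at most $2\Delta$, so

$$\sum_{q\ge0}r(x^{qN})^2\lesssim(\tau+\kappa L^2/\tau)\Delta .$$

If $r(x^k)>\varepsilon$ for all $k<KN$, the left side is at least $K\varepsilon^2$. □

*Remark 1* If all bounds are infinite, then $J\subseteq B$ and $S=0$ in Lemma 1, so $\kappa=n\log^2n$ is valid for every order. The factor $n^2$, which we show below to be necessary, is thus caused by the box constraints.

**Lower bounds** We repeatedly use the following *transfer rule*. Suppose that $W^k=\{i,j\}$ and that $f$ is affine on the feasible segment of (4), with $\nabla_jf-\nabla_if=\gamma\ge0$. Then (4) has a unique stationary point, obtained by moving the amount

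$$\min\{\gamma/(4\tau),\ x_j^k-l_j,\ u_i-x_i^k\} \tag{14}$$

from $x_j$ to $x_i$. Every subproblem encountered in our examples has a unique stationary point, so the results do not depend on how (4) is solved. From now on $\mu=2\varepsilon/L$.

**Proposition 6** *There are absolute constants $n_0$ and $c_0>0$ such that, if $n\ge n_0$ and $\varepsilon^2\le c_0L\Delta$, then for every order $\Pi$ and every $\tau>0$,*
$$K(\Pi,\tau)\gtrsim\Big(\tau+\frac{nL^2}\tau\Big)\frac\Delta{\varepsilon^2}.$$

*Proof* Suppose first that $\tau\ge\sqrt nL$. Take $f(x)=-4\varepsilon x_2$, $b=0$ and $x^0=0$. Let $x_1$ be free, let $0\le x_2\le\Delta/(4\varepsilon)$, and let the other variables be nonnegative. By (14), only the pair $\{1,2\}$ moves, and it increases $x_2$ by $\varepsilon/\tau$ per sweep. While $x_2\le u_2/2$, we have $u_2-x_2\ge\mu$, and Proposition 1 with $i=2$, $J=\{1\}$ gives $r\ge2\varepsilon$. Hence $K(\Pi,\tau)\ge\lfloor\tau\Delta/(8\varepsilon^2)\rfloor$, which proves this case.

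Now let $\tau\le\sqrt nL$, and take the configuration of Proposition 3, with $P=P_1\cup P_2$. The variables in $P$ will carry many small amounts from $x_\alpha$ to $x_\beta$. This changes $x_\beta$ considerably while decreasing $f$ very little. We use $x_\beta$ to hide a large violation of the optimality conditions whenever the algorithm could act on it.

Put $s=16\mu/m$ and $\gamma=4\tau s$, and let $K\ge1$ be an integer. Take $b=0$, $x^0=0$, $x_\alpha$ free, and

$$0\le x_\beta\le K(2m+2)s,\qquad 0\le x_p\le s\ \ (p\in P),\qquad 0\le x_{i_1},x_{i_2}\le\mu.$$

The remaining variables are nonnegative.

Define a reference sequence of $K$ sweeps as follows. For $p\in P$, the pair $\{\alpha,p\}$ moves $s$ from $x_\alpha$ to $x_p$, and the pair $\{p,\beta\}$ moves $s$ from $x_p$ to $x_\beta$. The pair $\{\alpha,\beta\}$ moves $2s$ from $x_\alpha$ to $x_\beta$. All other pairs do nothing. This sequence is feasible by Proposition 3(i).

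For $\nu=1,2$, let $Z_\nu$ be the set of values of $x_\beta$ at the iterations with $W^k\in T(i_\nu)$. By Proposition 3(ii), an iteration of $T(i_1)$ and one of $T(i_2)$ are always separated by all of $T(P_1)$ or all of $T(P_2)$. Hence $Z_1$ and $Z_2$ are at distance at least $ms=16\mu$.

Choose $\theta:\mathbb R\to[0,1]$ equal to 0 within distance $\mu$ of $Z_1$ and to 1 within distance $\mu$ of $Z_2$. Making each transition with two parabolic arcs of total width $14\mu$, we can ensure that $|\theta'|\le1/(7\mu)$ and that $\theta'$ is Lipschitz with constant $1/(49\mu^2)$. Define

$$f(x)=-\gamma\sum_{p\in P}x_p-2\gamma x_\beta-4L\mu\big[\theta(x_\beta)\,x_{i_1}+(1-\theta(x_\beta))\,x_{i_2}\big].$$

Since $|x_{i_1}-x_{i_2}|\le\mu$ on $\mathcal F$, the gradient is Lipschitz there with constant at most $4L(1/49+\sqrt2/7)<L$.

We check by induction that DAM generates the reference sequence, along which $x_{i_1}=x_{i_2}=0$.

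- If $W^k$ contains neither $i_1$ nor $i_2$, the nonlinear term vanishes on the feasible segment, and (14) gives the prescribed step.
- If $i_\nu$ meets $\alpha$ or $\beta$, then $x_\beta$ stays within $\mu$ of $Z_\nu$ on the feasible segment. The coefficient of $x_{i_\nu}$ is zero there, and (14) gives a null step.
- If $i_\nu$ meets any other index, both variables are at their lower bounds; for indices in $P$ this is Proposition 3(i). No move is feasible.

At each iterate, one of $\nabla_{i_1}f$ and $\nabla_{i_2}f$ is at most $-2L\mu$, while $\nabla_\alpha f=0$. Proposition 1 with $J=\{\alpha\}$ gives $r\ge2\varepsilon$ throughout the $K$ sweeps. Finally,

$$f(x^0)-\inf_{\mathcal F}f\le10Km\gamma s+4L\mu^2\le\frac{2^{16}K\tau\varepsilon^2}{mL^2}+\frac{16\varepsilon^2}L .$$

For $c_0$ small we may thus take $K=\lfloor2^{-17}mL^2\Delta/(\tau\varepsilon^2)\rfloor\ge1$. Since $m\gtrsim n$, the result follows. □

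In a typical order a stronger obstruction appears. Many variables can hold, between them, an amount that ought to be moved elsewhere, and pass it around so that each is at its lower bound whenever a useful pair is visited.

**Proposition 7** *There are absolute constants $n_0$ and $c_0>0$ such that, if $n\ge n_0$ and $\varepsilon^2\le c_0L\Delta$, then every order with the property of Proposition 4 satisfies, for all $\tau>0$,*
$$K(\Pi,\tau)\gtrsim\frac{n^2L^2\min\{L,\tau\}}{\tau^2}\,\frac\Delta{\varepsilon^2}.$$

*Proof* We may assume $m\ge50$. If $\tau>mL/50$, the claim follows from Proposition 6. So let $\tau\le m\Lambda/50$, where $\Lambda=\min\{L,\tau\}$. Put

$$s=\frac{256\mu}{m^2},\qquad\gamma=4\tau s,\qquad\sigma=2ms\sqrt{\tau/\Lambda},\qquad\theta(w)=\sin^2\frac{\pi w}{2\sigma}.$$

Given an integer $K\ge1$, let $x_{\beta_1},x_{\beta_2}$ be free, and impose

$$0\le x_\alpha\le2K\sigma,\qquad 0\le x_j\le ms/16\quad(j\in A_1\cup A_2).$$

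Let $A_0$ be the set of remaining indices, whose variables are nonnegative. With $X_\nu=\sum_{j\in A_\nu}x_j$, define

$$f(x)=-4\tau\sigma x_\alpha+2L\mu(X_0+X_1+X_2)+\gamma\big[X_0+\theta(x_\alpha)X_1+(1-\theta(x_\alpha))X_2\big].$$

At $x^0$, let $m/16$ variables of $A_1$ be at their upper bound and all other variables be zero. Thus $b=m^2s/256=\mu$.

On $\mathcal F$ we have $|X_1-X_2|\le m^2s/16$, and so

$$\|\nabla^2f\|\le\gamma\Big(\frac{\pi^2m^2s}{32\sigma^2}+\frac{\pi\sqrt{2m}}{2\sigma}\Big)=\frac{\pi^2}{32}\Lambda+\pi\sqrt{\frac{2\tau\Lambda}m}\le\Big(\frac{\pi^2}{32}+\frac\pi5\Big)\Lambda<\Lambda.$$

Hence $\nabla f$ is $L$-Lipschitz and every subproblem is strictly convex. At a point where $x_\alpha$ is a multiple of $\sigma$ we have $\theta'(x_\alpha)=0$. During the first $K$ sweeps, the steps from such a point are as follows.

- A pair $\{\alpha,\beta_\nu\}$ increases $x_\alpha$ by exactly $\sigma$, because the derivative of the subproblem vanishes there. The pair $\{\beta_1,\beta_2\}$ does nothing.
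- The variables of $A_0$ have the largest partial derivative and remain zero.
- A variable of $A_1\cup A_2$ that is zero stays zero when it meets $\alpha$, $\beta_1$ or $\beta_2$.
- A pair inside $A_1$ or inside $A_2$ does nothing.
- A pair joining $A_1$ to $A_2$ moves $s$ toward $A_2$ if $x_\alpha/\sigma$ is odd, and toward $A_1$ if it is even, unless a bound prevents it. These variables therefore remain multiples of $s$.

Suppose that a sweep starts with $x_\alpha/\sigma$ even, $X_1=\mu$ and $X_2=0$. The parity changes in $I_1$, and from then until it changes again in $I_4$ the flow is toward $A_2$. The total amount is $\mu$, so at most $m/16$ variables of $A_2$ reach their upper bound in this period. By Proposition 4(ii), each variable of $A_1$ meets in $I_2$ at least $m/16$ partners that can accept $s$. It is therefore zero by the end of $I_2$, and its meetings with $\alpha,\beta_1,\beta_2$ in $I_3$ produce null steps.

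The same argument applies to $I_4,I_5,I_6$ with the two sets exchanged. The sweep thus ends with $x_\alpha/\sigma$ even, $X_1=\mu$ and $X_2=0$.

By induction, $X_1+X_2=\mu$ during all $K$ sweeps. Proposition 1 with $i=\beta_1$ and $J=A_0\cup A_1\cup A_2$ gives $r\ge2\varepsilon/\sqrt3>\varepsilon$ at every iterate. Moreover,
$$f(x^0)-\inf_{\mathcal F}f\le8\varepsilon^2/L+8K\tau\sigma^2.$$
For $c_0$ small we may take

$$K=\Big\lfloor\frac{\Delta}{16\tau\sigma^2}\Big\rfloor=\Big\lfloor\frac{m^2L^2\Lambda\Delta}{2^{24}\tau^2\varepsilon^2}\Big\rfloor\ge1,$$

and the result follows from $m\gtrsim n$. □

Combining Propositions 4–7 gives the main result.

**Proposition 8** *There are absolute constants $n_0$ and $c,c_0>0$ such that the following holds whenever $n\ge n_0$ and $\varepsilon^2\le c_0L\Delta$.*

(i) *For every $\tau>0$,*
$$\min_\Pi K(\Pi,\tau)\asymp K(\Pi_{\rm mod},\tau)\asymp\Big(\tau+\frac{nL^2}\tau\Big)\frac\Delta{\varepsilon^2}.$$
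*In particular, the best worst-case number of iterations over all orders and all $\tau>0$ is of order $n^{5/2}L\Delta/\varepsilon^2$. It is attained by $\Pi_{\rm mod}$ with $\tau=\sqrt nL$.*

(ii) *All but a fraction $\exp(-cn)$ of the orders $\Pi$ satisfy*
$$K(\Pi,\tau)\asymp\max_{\tilde\Pi}K(\tilde\Pi,\tau)\asymp\frac{n^2L^2}{\tau}\,\frac\Delta{\varepsilon^2}\qquad\text{for all }0<\tau\le L,$$
*and $K(\Pi,\tau)\gtrsim n^{2/3}L\Delta/\varepsilon^2$ for all $\tau>0$.*

*Remark 2* Part (i) separates every cyclic order from independent uniform sampling of pairs by a factor of order $\sqrt n$. The bound for sampling is the known argument of [12, 15], which we recall for $\tau=L$. Write $d=d(x)$ as a sum of vectors $v$, at most one for each pair, which are supported on that pair, have zero sum, and agree in sign with $d$. Then $x+v/3\in\mathcal F$ and $\sum\|v\|^2\le\|d\|^2$. Since (4) is strictly convex, the step on the pair of $v$ decreases $f$ by at least $-\nabla f(x)'v/3-L\|v\|^2/6$. As $-\nabla f(x)'d\ge L\|d\|^2$, these decreases sum to at least $r(x)^2/(6L)$. The expected number of iterations needed to reach $r\le\varepsilon$ is therefore at most $6NL\Delta/\varepsilon^2$.

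## 4 An exact rate on a support vector classification problem

The examples above are nonconvex. We now show that a factor $n$ in the number of sweeps, and the benefit of a large proximal parameter, already appear in the simplest SVM problem:

$$\min\ \tfrac12x'x-e'x\qquad\text{s.t.}\quad y'x=0,\quad0\le x\le Ce. \tag{15}$$

Here $n\ge4$ is even, $y\in\{-1,1\}^n$, $e'y=0$ and $C\ge2$. The kernel matrix is the identity, which is the limit of narrow Gaussian kernels on distinct data. The solution is $x^*=e$. In this section $\tau=0$ is allowed, as in the experiments of [9].

**Proposition 9** *On the feasible points of (15) with $x\le2e$, a sweep of $\Pi_{\rm lex}$ or $\Pi_{\rm mod}$ acts linearly on $x-x^*$. For both orders its spectral radius is $\rho(\tau)=|z|^n$, where $z$ is a root of largest modulus of*
$$z^2-(1+\nu)\cos(\pi/n)\,z+\nu=0,\qquad\nu=\frac{2\tau}{1+2\tau}.$$
*In particular, $\rho(0)=\cos^n(\pi/n)$. The radius is smallest when $1+4\tau=1/\sin(\pi/n)$, and then*
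$$\rho=\Big(\frac{1-\sin(\pi/n)}{1+\sin(\pi/n)}\Big)^{n/2}\longrightarrow\exp(-\pi)\qquad\text{as } n\to\infty.$$

*Proof* Put $v_i=y_i(x_i-1)$. The objective becomes $\|v\|^2/2$ plus a constant, and $e'v=0$. A step on $\{i,j\}$ preserves $v_i+v_j$ and multiplies $v_i-v_j$ by $\nu$. It preserves the cube $[-1,1]^n$, so the bounds do not interfere.

Round $t$ of $\Pi_{\rm mod}$ is the map
$$M_t=\tfrac{1+\nu}2I+\tfrac{1-\nu}2H_t,\qquad (H_tv)_j=v_{t-j},$$
with indices taken modulo $n$. For $1\le h<n/2$, consider the plane spanned by the vectors $(\cos(2\pi hj/n))_j$ and $(\sin(2\pi hj/n))_j$. On it, $M_0=\operatorname{diag}(1,\nu)$ and $M_t=R^tM_0R^{-t}$, where $R$ is the rotation by $\pi h/n$. Hence

$$M_n\cdots M_1=R^n(M_0R^{-1})^n=(-1)^h(M_0R^{-1})^n.$$

The matrix $M_0R^{-1}$ has trace $(1+\nu)\cos(\pi h/n)$ and determinant $\nu$. Its spectral radius is at least $\sqrt\nu$ and is largest for $h=1$. On the remaining vector $((-1)^j)_j$, the sweep has eigenvalue $\nu^{n/2}$. This proves the formula for $\Pi_{\rm mod}$.

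For $\Pi_{\rm lex}$ we use the rearrangement familiar from Jacobi methods [7, 10]. Let $V$ be the product of the steps with $i+j\le n$, and $U$ the product of the others, each performed by increasing $i+j$. Steps on disjoint pairs commute, so a product is determined by the sequence in which each index meets its partners. Comparing these sequences shows that the lexicographic sweep is $UV$ and the modulus sweep is $VU$. They have the same eigenvalues.

Finally, the polynomial in the statement is increasing in $\nu$ for $0\le z\le1$. Its larger root therefore decreases with $\nu$ while the roots are real. Afterwards $|z|=\sqrt\nu$ increases. The minimum is at the double root, where $(1-\nu)/(1+\nu)=\sin(\pi/n)$. □

The last step parallels Young's choice of the relaxation parameter [16]. Since $\cos^n(\pi/n)=1-\pi^2/(2n)+O(n^{-2})$, the choice $\tau=0$ asymptotically needs $\Theta(n^3)$ iterations per digit of accuracy from the worst starting points, although the Hessian is the identity. The choice $\tau\approx n/(4\pi)$ reduces this to $\Theta(n^2)$. With $\tau=0$, an independent random pair multiplies the expectation of $\|v\|^2$ by $1-1/(n-1)$, as in randomized gossip [3], so $O(n)$ such iterations per digit suffice.

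## 5 Conclusion

The order of the pairs has no effect on the convergence guarantee of DAM, but it has a polynomial effect on the worst-case complexity. Over smooth, possibly nonconvex problems, the modulus order is optimal up to a constant for every proximal parameter. The lexicographic order is optimal up to logarithms, and for $\tau\le L$ almost every order is as bad as possible. The proximal term, introduced in [9] to handle nonconvexity, also improves the dependence on $n$.

We have not decided whether the logarithms are necessary for the lexicographic order, and our bounds for typical orders do not match when $L\ll\tau\ll nL$. The constants in the lower bounds are very small, in part because Proposition 3 uses a Ramsey argument. It also remains open whether the separation between orders persists for convex quadratic objectives.

## Appendix

*Proof of Proposition 1* Let $\lambda$ be as in (2) and $d=d(x)$. If $\lambda\ge\nabla_if(x)+L\mu$, then $d_i\ge\mu$ and the claim holds. Otherwise $d_j\le-\min\{\mu,x_j-l_j\}$ for every $j\in J$. The components of $d$ then sum to at most $-\mu$ on $J$, and hence to at least $\mu$ on its complement. Apply the Cauchy–Schwarz inequality on the smaller of the two sets. □

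*Proof of Proposition 2* Fix $i$. In a lexicographic sweep, every index meets its partners in increasing order. Take $k_j$ in the first sweep if $j>i$, and in the second if $j<i$. Let $j<h$ both differ from $i$. The pair $\{j,h\}$ occurs equally often before $k_j$ and before $k_h$: never if $i<j$, once if $j<i<h$, and twice if $h<i$. This gives (3).

For the modulus order, number the rounds of two sweeps $1,\dots,2n$, and represent the indices other than $i$ by $i+1,\dots,i+n-1$. Choose the integer $q$ with $1\le2i+1+qn\le n$, and take $k_j$ in round $i+j+qn$. For $i<j<h<i+n$ we have

$$j+h-n<i+j<i+h<j+h.$$

Hence no round from that of $k_j$ to that of $k_h$ contains $\{j,h\}$, and (3) holds. □

*Proof of Proposition 3* We use Leeb's theorem on canonical edge orders (see [6, Sect. 2.1, Theorem 2.4 and its proof]), for six vertices. It provides an integer $R$ with the following property. For any linear order on the pairs of an $R$-element set, there are six elements, which can be labelled $1,\dots,6$, on which the order or its reverse sorts the pairs by their smaller label. Ties are broken by the larger label, either always increasingly or always decreasingly.

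Call $(i_1,p_1,i_2,p_2,\alpha,\beta)$ *good* if (i) and (ii) hold with $P_1=\{p_1\}$ and $P_2=\{p_2\}$. In a labelled set as above, take $(i_1,p_1,i_2,p_2)=(1,2,3,4)$ and $\{\alpha,\beta\}=\{5,6\}$. Then (ii) holds. The pairs $\{p,5\}$ and $\{p,6\}$ are adjacent in the induced order, and appear in the same relative order for $p=2$ and $p=4$. Naming $\alpha$ the index met first gives (i).

So every $R$-element set contains a good tuple. By double counting, for large $n$ there are at least $\binom n6/\binom R6\ge c_1n^6$ good tuples, with $c_1>0$ absolute. Some choice of $(i_1,i_2,\alpha,\beta)$ and of the alternative in (ii) is therefore completed by at least $c_1n^2/2$ pairs $(p_1,p_2)$.

The values of $p_1$ that occur form a set of size at least $c_1n/2$, and so do the values of $p_2$. The two sets are disjoint, because their pairs with $\alpha$ lie on opposite sides of $T(i_2)$. Trimming them to equal size gives $P_1$ and $P_2$. □

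*Proof of Proposition 4* Generate a uniform random order by giving the pairs independent uniform times in $[0,6)$. Let $I_t$ consist of the pairs with time in $[t-1,t)$. Take $\alpha=1$ and $m=16\lfloor n/8000\rfloor$.

Except with exponentially small probability, there are $\beta_1,\beta_2\le n/2$ satisfying (i). Choose them by looking only at the pairs $\{1,j\}$ with $j\le n/2$.

An index $j>n/2$ has its three pairs with $\alpha,\beta_1,\beta_2$ all in $I_3$ with probability $1/216$, and likewise all in $I_6$. These outcomes are independent for different $j$. Since $m\le n/500<n/432$, Chernoff's bound gives at least $m$ indices of each kind, except with exponentially small probability. Let $A_1$ and $A_2$ consist of the first $m$ of each kind. Then (iii) holds.

The pairs joining $A_1$ to $A_2$ have not yet been examined. Each count in (ii) is thus binomial with parameters $m$ and $1/6$. Chernoff's bound and a union bound over the $2m$ counts complete the proof. □
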